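# Bounded-Horizon Diffusion in Bounded-Capacity Evolving Networks Is Nearly Static at Almost Every Speed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On an evolving network, the spread of a diffusion need not be monotone or submodular, and selecting initiators seems to require knowledge of the future. We show that, for short diffusions, these effects are confined to a few diffusion speeds. We consider an arbitrary sequence of snapshots on $N$ nodes, each with bounded weighted in- and out-degrees. The diffusion has a Lipschitz response and a bounded horizon, and it starts at a uniformly random time. Speeds range over the powers of two, and we allow an expected additive error of $\varepsilon N$ nodes.

For fixed initiators, the diffusion agrees with the diffusion on a static aggregated graph at all but $\varepsilon^{-2-o(1)}$ speeds. This number depends on neither the size nor the length of the network, and the exponent is optimal. The static graph can be built from past snapshots alone.

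For diffusion maximization under persistent models with a concave response, we find a sharp threshold. An algorithm that sees only the past attains $1-1/e$ of the clairvoyant optimum, up to $\varepsilon N$, at all but a constant number of speeds. Every larger ratio fails at $\Omega(\log N)$ speeds for some such model, regardless of computing power.

**Keywords:** Diffusion Maximization; Evolving Social Networks; Time Scales

## 1. INTRODUCTION

Most of the theory of diffusion maximization, starting with Kempe et al. [9], concerns a static graph. Real contacts come and go, and the static graph is usually an aggregate of contacts recorded in the past. Using it presumes that the order of the contacts is unimportant and that the future will resemble the past.

Gayraud, Pitoura and Tsaparas [6] showed that order can matter a great deal. On an evolving network one cascade can block another, monotonicity and submodularity can fail, and it can pay to delay an initiator. Their algorithms are given the entire sequence of snapshots. They asked what can be done with less information about the future, and how diffusion time relates to evolution time.

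We show that the two questions have a common answer. A network can be designed so that timing matters at any one diffusion speed, but no network of bounded capacity makes it matter at many speeds. We assume no stochastic model, periodicity or mixing for the evolution. We do assume bounded weighted degrees in each snapshot, a Lipschitz response, a bounded horizon and a uniformly random start time. Speeds are powers of two, and errors are additive and in expectation. Our contributions are the following.

- For fixed initiators, the sets activated on the evolving network and on a static aggregate differ by at most $\varepsilon N$ nodes at all but $\varepsilon^{-2-o(1)}$ speeds (Theorem 1). This covers both transient models of [6]. For SIR epidemics run on the individual snapshots, the bound is $\varepsilon^{-4-o(1)}$ (Corollary 1).

- The agreement holds for all initiator sets at once at all but $O(\varepsilon^{-2}\log N)$ speeds (Theorem 2). At the other speeds, Greedy run on past data regains its guarantee for the non-submodular transient models, up to the additive error. Theorem 2 and the exponent in Theorem 1 are tight (Theorem 3).

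- For persistent models with a concave response, the ratio $1-1/e$ against the clairvoyant optimum is attainable from the past at all but constantly many speeds (Theorem 4). For this class of models, no larger ratio has that property (Theorem 5).

Section 2 discusses earlier work, and Sections 3 and 4 set up the models and problems. Section 5 compares evolving and static diffusion. Section 6 treats selection from the past, and Section 7 concludes.

## 2. RELATED WORK

**Evolving networks:** Our starting point is [6], including its convention of aggregating the snapshots that fall within one diffusion step. Erkol et al. [4] observed that SIR spread on real temporal networks behaves almost submodularly along the choices of Greedy. Yanchenko et al. [17] studied selection from past snapshots experimentally, using link prediction. See [18] for a survey. We know of no earlier guarantee for selection from the past on an arbitrary evolving network.

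**Separation of time scales:** Static approximations are usually justified by assuming that the network changes much faster or much more slowly than the process on it [7, 13]. Averaging theorems such as [10] make the fast limit rigorous. In our setting the network may change on all time scales, and we count the speeds at which the approximation fails.

**Selective prediction:** The closest work in spirit is by Drucker [3], Feige et al. [5], and Qiao and Valiant [14]. They show that, at most scales, neighboring windows of any bounded scalar sequence have similar averages. The last paper also treats smooth and concatenation-concave statistics. We borrow the view of scales as a martingale from this line of work, and Theorem 3 adapts the tree construction of [14].

Spread depends on ordered products of $N\times N$ matrices, and those results do not cover it. A matrix version of their argument gives Theorem 2, whose factor $\log N$ is unavoidable. The main work in Theorems 1 and 4 is to remove all dependence on $N$, even though neighboring windows can be far apart as matrices.

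**Tools:** We use the cavity idea from message passing for epidemics [8], Rademacher–Menshov chaining, homomorphism counts [11], continuous greedy [1], and tensorization of maximal correlation [16]. Theorem 5 hides a good solution by symmetry, in the spirit of [15].

## 3. PRELIMINARIES

**Evolving networks:** Let $V$ be a set of $N\ge2$ nodes. A *contact matrix* is a nonnegative $V\times V$ matrix whose row and column sums are at most 1. Its entry $(u,v)$ is the weight of the influence of $v$ on $u$. An *evolving network* is any sequence $A^1,\dots,A^n$ of contact matrices. Snapshots of bounded degree qualify after rescaling, and their union may be arbitrarily dense.

**Diffusion time and evolution time:** A diffusion has $h$ steps. At *scale* $w=2^j$, $j\ge0$, a step spans $w$ snapshots, so the speed is $1/w$. For a uniformly random start time $T\in\mathbb Z_n$, define the *windows*
$$W_s=\frac1w\sum_{i=1}^{w}A^{T+(s-1)w+i}.$$
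The *campaign* is $W=(W_1,\dots,W_h)$.

A *static proxy* $\bar W$ is a convex combination of $W_{1-h},\dots,W_h$ with fixed coefficients. The main examples are the campaign aggregate $\frac1h\sum_{s=1}^hW_s$ and the last past window $W_0$. Running on a single matrix means using it at every step.

Snapshot indices are taken modulo $n$. The windows $W_{1-h},\dots,W_h$ wrap around for at most a $2hw/n$ fraction of the start times.

**Diffusion models:** Each node $u$ has a threshold $\theta_u$, uniform in $(0,1]$, and a random duration $d_u\in\{1,2,\dots,\infty\}$. These variables are independent of each other and of $T$. An initiator set $\mathcal I$ lists nodes with activation times in $\{0,\dots,h-1\}$.

Let $Y_u(t)$ indicate that $u$ is active at time $t$, with $Y_u=0$ at negative times. Active nodes stay active. Node $u$ is *infectious* when $X_u(t)=Y_u(t)-Y_u(t-d_u)$ equals 1. The *exposures* at step $t$ are $Z(t)=W_tX(t-1)$. A node is activated at time $t$ if $\mathcal I$ says so, or if $t\ge1$ and
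$$\theta_u\le F_t(Z_u(1),\dots,Z_u(t)).$$
The responses $F_t:[0,1]^t\to[0,1]$ satisfy $|F_t(z)-F_t(z')|\le\lambda\sum_s|z_s-z'_s|$. We call $\beta=\lambda h$ the *horizon*. The spread $\sigma(\mathcal I)$ is the expected number of active nodes at time $h$, given the campaign.

This framework contains the following models.

- *Transient cascade (tEIC):* $d_u=1$ and $F_t=1-\exp(-\lambda\sum_s z_s)$. Here $v$ activates $u$ with probability $1-e^{-\lambda W_t(u,v)}$. Other durations give SIR epidemics.
- *Transient threshold (tELT):* $d_u=\infty$ and $F_t=z_t$.
- *Concave persistent models:* $d_u=\infty$ and $F_t=1-\prod_{s\le t}(1-\phi(z_s))$, where $\phi:[0,1]\to[0,1]$ is concave, nondecreasing and $\lambda$-Lipschitz, with $\phi(0)=0$. Equivalently, at each step an inactive node with exposure $z$ is activated independently with probability $\phi(z)$. The SI model is the case $\phi(z)=1-e^{-\lambda z}$.

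The two persistent models of [6], which count each neighbor only once, are not part of this framework.

**Norms:** For a random vector $f$ and a random matrix $D$, put
$$\|f\|=\frac1N\,\mathbb E\sum_u|f_u|,\qquad \|D\|_{\max}=\frac1N\,\mathbb E\sum_u\max_v|D(u,v)|,\qquad \|D\|_{\rm sum}=\frac1N\,\mathbb E\sum_{u,v}|D(u,v)|.$$

## 4. PROBLEM DEFINITION

Run the diffusion on the campaign and on a static proxy, with the same initiators, thresholds and durations. Given $T$, let $e_w(T,\mathcal I)$ be the expected fraction of nodes that end up active in exactly one run. The two spreads differ by at most $Ne_w(T,\mathcal I)$. Define
$$\mathrm{err}_w(\mathcal I)=\mathbb E_T\,e_w(T,\mathcal I),\qquad \mathrm{Err}_w=\mathbb E_T\max_{\mathcal I}e_w(T,\mathcal I).$$

**Problem 1 (StaticProxy).** *At how many scales can $\mathrm{err}_w(\mathcal I)$, or $\mathrm{Err}_w$, exceed $\varepsilon$?*

Given a budget $k\le N$, let $\mathrm{OPT}=\max_{|\mathcal I|\le k}\sigma(\mathcal I)$. This is the optimum of [6]: both the nodes and their activation times are chosen with full knowledge of the campaign.

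**Problem 2 (PastMaxSpread).** *An algorithm selects at most $k$ initiators without seeing the campaign. A scale is $(\alpha,\varepsilon)$-bad if $\mathbb E\,\sigma(\mathcal I)<\alpha\,\mathbb E\,\mathrm{OPT}-\varepsilon N$. How few bad scales can an algorithm guarantee on every network?*

## 5. EVOLVING VERSUS STATIC DIFFUSION

### 5.1 Comparing Two Runs

Two runs can be close even when their matrices are far apart. It suffices that the matrices have similar large entries and act similarly on the infectious sets of *one* of the runs.

**LEMMA 1.** *Consider runs $(X,Y)$ and $(X',Y')$ on contact matrices $W_s$ and $W'_s$, with common initiators, thresholds and durations. The matrices may be random, independently of the thresholds and durations. With $D_s=W'_s-W_s$, both $\|X'(t)-X(t)\|$ and $\|Y'(t)-Y(t)\|$ are at most*
$$2\lambda\sum_{s=1}^t(1+4\lambda)^{t-s}\Big(\|D_sX(s-1)\|+e^{2\beta}\|D_s\|_{\max}\Big).$$

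PROOF. Condition on the matrices. A superscript $R\subseteq V$ denotes the run in which the nodes of $R$ are never activated. Write $R+u$ for $R\cup\{u\}$.

Let $u\notin R$. The runs $R$ and $R+u$ have the same exposures up to and including the step at which $u$ is activated. Hence $Y^R_u(t)=1$ exactly when $\mathcal I$ activates $u$ by time $t$, or
$$\theta_u\le\max_{1\le s\le t}F_s\big(Z_u^{R+u}(1),\dots,Z_u^{R+u}(s)\big).\tag{1}$$
The right side is independent of $(\theta_u,d_u)$. So for $u\notin R\cup R'$,
$$\Pr[Y_u^R(t)\ne Y_u'^{R'}(t)]\le\lambda\sum_{s\le t}\mathbb E\,\big|Z_u^{R+u}(s)-Z_u'^{R'+u}(s)\big|.\tag{2}$$
Conditioning on $d_u$ gives (2) for $X$ as well, with $2\lambda$ in place of $\lambda$.

We first bound the effect of removing a node $y$. Let $K_t=I+2\lambda\sum_{s\le t}W_sK_{s-1}$, with $K_0=I$. Apply (2) with $W'=W$ and use induction on $t$, for all $R$ simultaneously. This gives
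$$\Pr[X_v^R(t)\neq X_v^{R+y}(t)]\le K_t(v,y),$$
the cases $v=y$ and $v\in R$ being trivial. Since $K_t=(I+2\lambda W_t)K_{t-1}$, its column sums are at most $e^{2\beta}$. Removing nodes one at a time, we get
$$\mathbb E\sum_v|X_v^R(t)-X_v(t)|\le|R|\,e^{2\beta}.\tag{3}$$

Now put $a_s(u)=\mathbb E|(D_sX(s-1))_u|+e^{2\beta}\max_v|D_s(u,v)|$, and define vectors
$$q_0=0,\qquad q_t=q_{t-1}+2\lambda a_t+4\lambda W'_tq_{t-1}.$$
We claim that $\Pr[X_u^R(t)\ne X_u'^R(t)]\le2^{|R|}q_t(u)$ for all $R$ and $u$, and likewise for $Y$. This is clear if $t=0$ or $u\in R$. Otherwise write
$$Z'^{R+u}(s)-Z^{R+u}(s)=D_sX^{R+u}(s-1)+W'_s\big(X'^{R+u}(s-1)-X^{R+u}(s-1)\big).$$
By (3), coordinate $u$ of the first term has expected absolute value at most $(|R|+1)a_s(u)\le2^{|R|}a_s(u)$. By induction, the second term contributes at most $2^{|R|+1}(W'_sq_{s-1})_u$. Substituting in (2) proves the claim.

Finally, the bound on column sums gives $\|q_t\|\le(1+4\lambda)\|q_{t-1}\|+2\lambda\|a_t\|$. Take $R=\emptyset$. □

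### 5.2 Scales as a Martingale

Let $g=\lceil\log_2 2h\rceil$. At each scale, the *parent* $P$ is the average of the $2^g$ windows $W_{1-h},\dots,W_{2^g-h}$. The *child* $P'$ is one of these windows, chosen uniformly at random. Since $2^g<4h$, every nonnegative function $\Phi$ satisfies
$$\mathbb E\,\Phi(P,W_s)\le4h\,\mathbb E\,\Phi(P,P')\qquad(1-h\le s\le h).\tag{4}$$
We split the scales $2^j$ into $g$ *classes* according to $j\bmod g$.

**LEMMA 2.** *For any $r$ scales in one class, there is a martingale of contact matrices with at most $2r$ terms in which the pairs $(P,P')$ of these scales have the laws of $r$ distinct steps.*

PROOF. Take a long interval whose length is a power of two, at a uniform position in $\mathbb Z_n$. Repeatedly keep a uniformly random half. The averages of the snapshots over these intervals form a martingale, and each interval is uniformly positioned. For each chosen scale $2^j$, retain the terms of lengths $2^{j+g}$ and $2^j$. No retained term lies strictly between these two. □

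From now on, $M_0,M_1,\dots$ is a martingale of contact matrices and $D_i=M_i-M_{i-1}$. The thresholds and durations are independent of it, and we regard them as known at index 0.

**LEMMA 3.** *Let the vector $f$ be known at index $a$, and let $L\ge1$.*

1. *If $f\in[0,1]^V$, then $\sum_{i>a}\|D_if\|^2\le1$.*
2. *If $f\in[-1,1]^V$, then $\big(\sum_{i>a}\|D_if\|^2\big)^{1/2}\le\sqrt{2L}\,(\|f\|+2e^{-L})$.*
3. *$\sum_i\|D_i\|_{\max}^2\le1$ and $\sum_i\|D_i\|_{\rm sum}^2\le2\ln N$.*

PROOF. Let $U_i$ be a $[0,1]$-valued martingale with mean $\mu$. Pinsker's inequality for the densities $U_i/\mu$ and $U_{i-1}/\mu$ gives
$$(\mathbb E|U_i-U_{i-1}|)^2\le2\mu\,\big(\mathbb E\,U_i\ln U_i-\mathbb E\,U_{i-1}\ln U_{i-1}\big).$$
Since $\mu\ln\mu\le\mathbb E\,U_i\ln U_i\le0$, telescoping yields
$$\sum_i(\mathbb E|U_i-U_{i-1}|)^2\le2\mu^2\ln(1/\mu).\tag{5}$$
The right side is at most 1, and it increases on $(0,e^{-1/2}]$.

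For item 1, take $U_i=(M_if)_u$ with $u$ uniform and $i\geq a$. Here $\mu\le\|f\|$. For item 2, treat the positive and negative parts of $f$ in this way, and use $\mu\sqrt{\ln(1/\mu)}\le\sqrt L\,(\mu+e^{-L})$.

For item 3, note that $\|D_i\|^2_{\max}\le\frac1N\mathbb E\sum_{u,v}D_i(u,v)^2$. Martingale increments are orthogonal and the rows of $M_i$ have Euclidean norm at most 1, so these terms sum to at most 1. The last bound is (5) for $U_i=M_i(u,v)$ with $(u,v)$ uniform, where $\mu\le1/N$. □

### 5.3 Fixed Initiators

Lemma 3 controls the action of the increments on one vector. The infectious set, however, depends on the matrix and so changes with the scale. We use Lemma 1 to bound this change by the action of the increments at earlier steps, and close the recursion by chaining.

**LEMMA 4.** *Let $X_i(t)$ be the infectious vector of the run on the single matrix $M_i$, with common initiators, thresholds and durations. For every integer $L\ge1$ and $t\le h$,*
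$$\Big(\sum_{i=1}^{2^L}\|D_iX_{i-1}(t)\|^2\Big)^{1/2}\le6e^{6\beta}\exp\big((1+6\beta)L^{3/4}\big).$$

PROOF. The *blocks of level $\ell$* divide $[0,2^L]$ into $2^\ell$ equal intervals $[a,b]$. Summing over these blocks, define
$$p_\ell(t)^2=\sum\|(M_b-M_a)X_a(t)\|^2,\qquad v_\ell(t)^2=\sum\|X_b(t)-X_a(t)\|^2.$$
We must bound $p_L(t)$. Lemma 1, Lemma 3(3) and Minkowski's inequality give
$$v_m(t)\le2\lambda\sum_{s=0}^{t-1}(1+4\lambda)^{t-s}\big(p_m(s)+e^{2\beta}\big).\tag{6}$$

For a block $[a,b]$ of level $\ell$, let $a(m)$ be the left endpoint of its ancestor of level $m$. Then
$$X_a(t)=X_0(t)+\sum_{m=1}^\ell\big(X_{a(m)}(t)-X_{a(m-1)}(t)\big).$$
The $m$-th summand depends only on that ancestor. It vanishes if the ancestor is a left half. Otherwise it is the increment of $X(t)$ over the ancestor's left sibling, and it is known at index $a(m)$.

Consider the martingale sampled at the endpoints of level $\ell$. Apply Lemma 3(1) to $X_0(t)$, and Lemma 3(2) inside each of the $2^{m-1}$ right halves of level $m$. Minkowski's inequality gives
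$$p_\ell(t)\le1+\sqrt{2L}\sum_{m=1}^\ell\big(v_m(t)+2^{(m+1)/2}e^{-L}\big)\le5+\sqrt{2L}\sum_{m=1}^\ell v_m(t).\tag{7}$$

Set $Q_\ell(t)=(p_\ell(t)+e^{2\beta})(1+4\lambda)^{-t}$. By (6) and (7),
$$Q_\ell(t)\le6e^{2\beta}+3\lambda\sqrt L\sum_{m=1}^\ell\sum_{s<t}Q_m(s).$$
Let $\gamma=L^{-1/4}$ and $\kappa=6\lambda L^{3/4}$. Since $\sum_{m=1}^\ell e^{\gamma m}\le2e^{\gamma\ell}/\gamma$, induction on $t$ gives
$$Q_\ell(t)\le6e^{2\beta}e^{\gamma\ell}(1+\kappa)^t.$$
Take $\ell=L$, and use $\kappa t\le6\beta L^{3/4}$ and $(1+4\lambda)^t\le e^{4\beta}$. □

**THEOREM 1.** *For all $\beta,\delta>0$ there is a constant $C$ with the following property. For every evolving network, $h$-step model of horizon $\beta$, static proxy, fixed initiator set $\mathcal I$ and $\varepsilon\in(0,1)$, at most $C(h/\varepsilon)^{2+\delta}$ scales have $\mathrm{err}_w(\mathcal I)>\varepsilon$.*

PROOF. At a given scale, let $X$ be the run on the parent $P$. Use Lemma 1 to compare it with the run on the campaign and with the run on $\bar W$. By (4) and convexity of the norms,
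$$\mathrm{err}_w(\mathcal I)\le16h\lambda e^{4\beta}\sum_{t=0}^{h-1}\Big(\|(P'-P)X(t)\|+e^{2\beta}\|P'-P\|_{\max}\Big).$$

Suppose that $r$ scales of one class have error above $\varepsilon$. Extend the martingale of Lemma 2 by repeating its last term, so that it has $2^L$ steps with $2r\le2^L<4r$. Take the Euclidean norm of the last inequality over the $r$ scales. Lemmas 4 and 3(3) give
$$\varepsilon\sqrt r\le C_\beta\,h\exp\big((1+6\beta)(\log_24r)^{3/4}\big).$$
The exponential is $r^{o(1)}$, so $r=O_{\beta,\delta}\big((h/\varepsilon)^{2+\delta/2}\big)$. There are $g=O(\log2h)$ classes. □

So far, the snapshots within one step have been aggregated. For epidemics this can be avoided. Define *snapshot-level SIR* of length $w=2^j$ as follows. Each of $A^{T+1},\dots,A^{T+w}$ is one step, $F_t=1-\exp(-\frac\beta w\sum_sz_s)$, and $d_u=\lceil w\zeta_u\rceil$. The $\zeta_u\in(0,\infty]$ are i.i.d., with a law that does not depend on $w$.

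**COROLLARY 1.** *Fix an evolving network, initiators at time 0, and $\delta>0$. In snapshot-level SIR, replace every snapshot by the average of the $w$ snapshots used, or by the average of the $w$ preceding ones. For all but $O_{\beta,\delta}(\varepsilon^{-4-\delta})$ values of $j$, this changes the final active set by at most $\varepsilon N$ nodes in expectation.*

PROOF. Let $h\le w$ be a power of two, and let $b=w/h$. The *coarse* process is the $h$-step SIR model at scale $b$, with $\lambda=\beta/h$ and durations $\lceil h\zeta_u\rceil$. We show that it is close to the snapshot-level process on any sequence of contact matrices.

The coarse process is obtained, at times divisible by $b$, by running the snapshot-level rule with the infectious indicator
$$\tilde X_u(s)=\tilde Y_u(\bar s)-\tilde Y_u(\bar s-b\lceil h\zeta_u\rceil),\qquad\bar s=b\lfloor s/b\rfloor.$$
Formula (1) holds for this run too. Let $\eta_s=\max_{u,R}\Pr[X_u^R(s)\ne\tilde X^R_u(s)]$.

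For an initiator, the two indicators differ at no more than $b$ times. So they differ at time $s$ with a probability $\pi_s$ satisfying $\sum_s\pi_s\le b$. For any other node, the right side of (1) moves by at most $\beta/w$ per step, and the two time arguments in $\tilde X_u(s)$ are within $b$ and $2b$ of those in $X_u(s)$. As row sums are at most 1,
$$\eta_s\le\pi_s+3\beta/h+2S_s,\qquad\text{where }S_s=\frac\beta w\sum_{s'<s}\eta_{s'}.$$
Hence $S_w\le e^{2\beta}(\beta+3\beta^2)/h$. By (1), each node ends in different states in the two processes with probability at most $S_w$.

Choose $h=O_\beta(1/\varepsilon)$ so that $S_w\le\varepsilon/3$. Use this bound on both the evolving and the static network, and apply Theorem 1 to the coarse process with error $\varepsilon/3$. Only $\log_2h$ values of $j$ have $w<h$. □

### 5.4 All Initiator Sets

**THEOREM 2.** *For every evolving network, $h$-step model of horizon $\beta$ and static proxy, at most $O_{\beta,h}(\varepsilon^{-2}\log N)$ scales have $\mathrm{Err}_w>\varepsilon$.*

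PROOF. Given $T$, both norms on the right side of Lemma 1 are at most $\|D_s\|_{\rm sum}$, whatever the initiators. By (4), $\mathrm{Err}_w\le C_{\beta,h}\|P'-P\|_{\rm sum}$. Apply Lemmas 2 and 3(3) to each class. □

**COROLLARY 2.** *For tEIC or tELT, run Greedy on $W_0$ and activate its nodes at time 0. At most $O_{\beta,h}(\varepsilon^{-2}\log N)$ scales are $(1-1/e,\varepsilon)$-bad.*

PROOF. On a single matrix, activation at time 0 is optimal. For tELT this follows by fixing the thresholds. For tEIC it follows by fixing the live edges, since an initiator activated at time $s$ then reaches the nodes within live distance $h-s$.

With activation at time 0, the static spread after $h$ steps is monotone and submodular in both models [2, 9]. Greedy with sampled estimates therefore attains $1-1/e$ of the static optimum in expectation, up to $\varepsilon N/3$. Passing to the campaign costs at most $2N\,\mathrm{Err}_w$. □

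### 5.5 Lower Bounds

**THEOREM 3.** *Consider tEIC with $h=2$ and $\lambda=1$, and take as proxy either $W_0$ or the campaign aggregate. For small $\varepsilon$, some network and initiator set have $\Omega(\varepsilon^{-2})$ scales with $\mathrm{err}_w(\mathcal I)>\varepsilon$. For every power of two $N\ge4$, some network has $\Omega(\varepsilon^{-2}\log N)$ scales with $\mathrm{Err}_w>\varepsilon$.*

PROOF. Write $N=2^{r+1}$. Let $q$ be even, let $R=q^2/2$, and let $n$ be a large multiple of $2^{rR}$. We build a random sequence $a_i(\tau)\in[0,1/4]$ for each $i\le r$.

Dyadic time intervals of length $2^{iR}$ get the value $1/8$. Each half of an interval gets the interval's value plus or minus $1/(8q)$, with an independent fair sign. The values $0$ and $1/4$ are inherited unchanged. After $R$ halvings, $a_i(\tau)$ is the value of the interval containing $\tau$.

Let $w=2^j$ with $(i-1)R<j\le iR$. Let $G$ be the difference between the averages of $a_i$ over two consecutive windows. The later window contains a dyadic interval $J$ of length $w/2$. By Chebyshev's inequality, the interval of which $J$ is a half has value $0$ or $1/4$ with probability at most $R/q^2=1/2$. Otherwise, given all signs outside $J$ and its descendants, the sign of $J$ shifts the conditional mean of $G$ by $\pm1/(16q)$. Thus $\mathbb E|G|\ge1/(32q)$ at every position.

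Distinct dyadic intervals of length $2^{rR}$ are independent. By the law of large numbers, for large $n$ some realization has $\mathbb E_T|G|\ge1/(64q)$ for all these $i$ and $w$.

The nodes are sources $x\in\{0,1\}^r$ and targets $y\in\{0,1\}^r$. The only nonzero entries are
$$A^\tau(y,x)=\prod_{i:\,x_i\ne y_i}a_i(\tau)\prod_{i:\,x_i=y_i}(1-a_i(\tau)).$$
Let $\mathcal I_i$ activate the sources with $x_i=1$ at time 0. A target with $y_i=0$ is exposed only in step 1, and its exposure is the relevant average of $a_i$. These targets are a quarter of the nodes, and $1-e^{-z}$ has slope at least $1/2$ on $[0,1/4]$.

For either proxy, the two exposures differ by at least $\frac12\mathbb E_T|G|$ on average. So $\mathrm{err}_w(\mathcal I_i)\ge1/(1024q)$ at all $R$ scales belonging to $i$. Take $q=\Theta(1/\varepsilon)$. □

## 6. SELECTING INITIATORS FROM THE PAST

The best initiators depend on the scale and on the campaign, so Theorem 1 does not apply to them, and Theorem 2 costs a factor $\log N$. We avoid this factor by showing that the *marginal gains* along a greedy trajectory can be predicted from the past.

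Fix $h$ and a concave persistent model. Coupling runs through one uniform variable per node and step shows that activation at time 0 is optimal. We therefore treat initiator sets as sets of nodes.

Mossel and Roch [12] consider threshold processes with independent uniform thresholds and monotone submodular activation functions that vanish on the empty set. They prove that the expectation of any monotone submodular function of the final set is monotone and submodular in the initiators. Apply this to the nodes $(u,t)$, with activation function $1$ if $(u,t-1)$ is active and $\phi(Z_u(t))$ otherwise. It follows that $\sigma$ is monotone and submodular.

Let $f_W(x)$ be the expected spread on $W$ when each node $u$ is an initiator independently with probability $x_u$. For a single matrix $M$ we write $f_M$.

### 6.1 Predicting Marginal Gains

For the algorithm we may assume that $\phi$ is a polynomial. Its Bernstein polynomial of degree $q$ satisfies the same assumptions and is within $\lambda/\sqrt q$ of $\phi$. Under the coupling above, the expected fractions of nodes on which the two models disagree satisfy $\eta_t\le(1+\lambda)\eta_{t-1}+\lambda/\sqrt q$. A constant $q$ therefore changes every spread by at most $\varepsilon N/4$.

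A *motif* $H$ is a connected directed multigraph, possibly with loops. Each edge $e$ has a label $s(e)\in\{1,\dots,h\}$, and each vertex $a$ carries $m_a\ge0$ *marks*. Connectivity, distances and bridges ignore directions. Define
$$\hom_H(W,x)=\sum_{\psi:V(H)\to V}\ \prod_{e=(a,b)}W_{s(e)}(\psi a,\psi b)\prod_a x_{\psi a}^{m_a}.$$
If $H$ has a root, let $\tau_H(W,x)_u$ be the same sum over the maps that send the root to $u$. For $x\in[0,1]^V$,
$$0\le\tau_H(W,x)_u\le1.\tag{8}$$
To see this, keep only the factors of a spanning tree and sum out its leaves one at a time.

**LEMMA 5.** *The gradient $\nabla f_W(x)$ is a finite linear combination of vectors $\tau_H(W,x)$. The motifs and coefficients depend only on $\phi$ and $h$.*

PROOF. Let $Y$ have independent Bernoulli coordinates with means $p$. Then $\mathbb E\hom_H(W,Y)$ is a fixed linear combination of motif sums in $(W,p)$. Indeed, group the maps $\psi$ according to the vertices that they identify. This gives sums over injective maps of quotients of $H$, and in these the expectation replaces every positive mark count by 1. Möbius inversion on partitions turns the injective sums back into unrestricted sums over further quotients.

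Given $Y(t-1)=y$, the coordinates of $Y(t)$ are independent, with means $p_u=y_u+(1-y_u)\phi((W_ty)_u)$. Substituting this polynomial in a motif sum gives a linear combination of motif sums in $(W,y)$, obtained by attaching marked leaves.

Starting from $\sum_uY_u(h)$ and going back to time 0, we express $f_W(x)$ as a linear combination of motif sums. Differentiating removes one mark and places the root at its vertex. □

For a bridge $e$ of a rooted motif, let $H_e$ be the component of $H-e$ that avoids the root. We root it at its endpoint of $e$.

**LEMMA 6.** *Let $M$ be a contact matrix, let $x,x'\in[0,1]^V$, and let $H$ have $m$ marks in total. Then $\|\tau_H(W,x')-\tau_H(W,x)\|\le m\|x'-x\|$, and*
$$\|\tau_H(W,x)-\tau_H(M,x)\|\le\sum_{e\text{ not a bridge}}\|W_{s(e)}-M\|_{\max}+\sum_{e\text{ a bridge}}\|B_e\,\tau_{H_e}(M,x)\|.$$
*Here $B_e$ is $W_{s(e)}-M$ or its transpose, according to the direction of $e$.*

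PROOF. For the first bound, change one mark at a time, and apply (8) with the root at the vertex of that mark.

For the second, replace $M$ by $W_{s(e)}$ one edge at a time, in order of distance from the root. If $e=(a,b)$ is not a bridge, bound the changed factor by $\max_v|(W_{s(e)}-M)(\psi a,v)|$. Then apply (8) to the connected motif $H-e$, rooted at $a$.

If $e$ is a bridge, all edges of $H_e$ still carry $M$. The change in coordinate $u$ is $\sum_yQ(u,y)\,(B_e\tau_{H_e}(M,x))_y$. Here $Q(u,y)\ge0$ is the sum for the other component, with the root sent to $u$ and the endpoint of $e$ sent to $y$. By (8), $\sum_uQ(u,y)\le1$. □

Consider a nonnegative quantity attached to each step of a martingale of contact matrices. Call it *negligible* if, for every $\eta>0$, the number of steps where it exceeds $\eta$ is bounded independently of $N$, $k$ and the martingale. Finite sums, constant multiples and square roots of negligible quantities are negligible.

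A *rule* $\xi$ maps each contact matrix $M$ and budget $k$ to a vector $\xi(M)\in[0,1]^V$. It is *tame* if $\|\xi(M_i)-\xi(M_{i-1})\|$ is negligible.

**LEMMA 7.** *Let $\xi$ be tame.*

1. *The quantity $\|\nabla f_{M_i}(\xi(M_i))-\nabla f_{M_{i-1}}(\xi(M_{i-1}))\|$ is negligible.*
2. *For every $\eta>0$, the number of scales with $\|\nabla f_W(\xi(W_0))-\nabla f_{W_0}(\xi(W_0))\|>\eta$ is bounded independently of the network and of $k$.*

PROOF. We first show that $\|D_i\,\chi(M_{i-1})\|$ is negligible for every tame rule $\chi$. Cut the indices into segments. A segment that starts at $a$ ends just before the first $i$ with $\|\chi(M_i)-\chi(M_a)\|>\eta/4$. The starting indices are deterministic, so the matrices at these indices form a martingale. Tameness therefore bounds the number of segments.

If $i-1$ lies in the segment that starts at $a$, then
$$\|D_i\,\chi(M_{i-1})\|\le\|D_i\,\chi(M_a)\|+\eta/2.$$
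By Lemma 3(1), this exceeds $\eta$ for at most $4/\eta^2$ indices per segment. The same argument applies to the transposes of the $D_i$.

By Lemma 3(3), $\|D_i\|_{\max}$ is negligible too. Lemma 6 and induction on the number of edges now show that every rule $M\mapsto\tau_H(M,\xi(M))$ is tame. Item 1 follows from Lemma 5.

For item 2, compare both gradients with $\nabla f_P(\xi(P))$, using Lemmas 5 and 6. By (4), each resulting term is at most a constant times a negligible quantity evaluated at the step $(P,P')$. Apply Lemma 2 to each class. □

### 6.2 The Ratio 1 − 1/e Is Attainable

**THEOREM 4.** *Fix a concave persistent model, $h$ and $\varepsilon>0$. There are a constant $C$ and a randomized algorithm that reads only $W_0$ and $k$, such that for every evolving network and budget at most $C$ scales are $(1-1/e,\varepsilon)$-bad. The algorithm uses polynomially many arithmetic operations.*

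PROOF. Let $\Pi$ be the Euclidean projection onto $\mathcal P=\{z\in[0,1]^V:\sum_uz_u\le k\}$. For constants $m$ and $\eta$, define a smoothed continuous greedy trajectory on a matrix $M$:
$$x^0=0,\qquad z^i=\Pi\big(\nabla f_M(x^i)/\eta\big),\qquad x^{i+1}=x^i+z^i/m\qquad(0\le i<m).$$

Each $x^i$ is a tame rule, by induction. Indeed, gradient entries are bounded by Lemma 5 and (8), and $\Pi$ is a Euclidean contraction. So in our norm the change in $z^i$ is at most a constant times the square root of the change in the gradient. The latter is negligible by Lemma 7(1).

The algorithm computes this trajectory for $M=W_0$. Let
$$\rho_i=\frac1N\sum_u\big|\nabla f_W(x^i)_u-\nabla f_{W_0}(x^i)_u\big|.$$
By Lemma 7(2), all but a constant number of scales have $\mathbb E\rho_i\le\eta$ for every $i<m$. Fix such a scale, and let $S^*$ be an optimal set for the campaign.

The point $z^i$ maximizes $\langle\nabla f_{W_0}(x^i),z\rangle-\frac\eta2\sum_uz_u^2$ over $\mathcal P$. Hence
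$$\langle\nabla f_W(x^i),z^i\rangle\ge\langle\nabla f_W(x^i),\mathbf 1_{S^*}\rangle-N(\eta+\rho_i)\ge\mathrm{OPT}-f_W(x^i)-N(\eta+\rho_i).$$
The last step uses monotonicity and submodularity. By Lemmas 5 and 6, $\nabla f_W$ is Lipschitz in $\ell_1$, with a constant $C_0$ that does not depend on $N$, $W$, $m$ or $\eta$. Therefore
$$\mathrm{OPT}-f_W(x^{i+1})\le\Big(1-\frac1m\Big)\big(\mathrm{OPT}-f_W(x^i)\big)+\frac Nm\Big(\eta+\rho_i+\frac{C_0}m\Big).$$
Iterating gives
$$\mathbb Ef_W(x^m)\ge(1-1/e)\,\mathbb E\,\mathrm{OPT}-N(2\eta+C_0/m).$$
Choose $2\eta+C_0/m\le\varepsilon/2$. The other $\varepsilon/2$ pays for the polynomial approximation.

Finally, raise the coordinates of $x^m$ until they sum to $k$, and apply randomized pipage rounding [1]. This procedure does not consult the objective. It returns a set of size $k$ whose expected value under any submodular function is at least the multilinear extension of that function at the given point. □

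### 6.3 No Larger Ratio Is Attainable

**THEOREM 5.** *For every $\alpha\in(1-1/e,1]$ there are a concave persistent model with $h=2$ and a constant $\kappa>0$ such that the following holds for infinitely many $N$. Every algorithm, even one that sees $T$, $w$ and all snapshots outside the campaign, has at least $\kappa\log N$ scales that are $(\alpha,\kappa)$-bad, for some $N$-node network and budget.*

At each of many scales, the network below hides a set of initiators that reaches almost everyone. Knowledge of the structure at coarser scales is of almost no use.

PROOF. Choose powers of two $r\ll b\ll B$. Put $m=rb$, $K=B^2$ and $\phi(z)=\min(1,mz)$. The number $J$ of *levels* will tend to infinity. We construct a random network.

*Nodes.* A *coordinate* is a pair $(j,a)$ with $j\in[J]$ and $a\in[K]^{\mathbb Z_B}$. There is one *group* for every choice of bijections $\pi_{j,a}:[r]\times[b]\to[m]$, one bijection per coordinate. Let $\Gamma$ be the number of groups.

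Each group has $r$ *relays* and $m$ *sinks*. There are also $\Gamma$ *sources*. The *label* of a source assigns a value in $[m]$ to each coordinate, and all labels occur equally often. Thus $N=(1+r+m)\Gamma$ and $\log N=\Theta(J)$. The budget is $k=\Gamma/m$.

*Time.* Set $\ell_1=1$, $w_j=Bb\ell_j$, $\ell_{j+1}=Bw_j$ and $n=\ell_{J+1}$. At level $j$, time is divided into *slots* of length $\ell_j$, which are grouped into *epochs* of $b$ slots. Let $o_j(\tau)\in[b]$ be the position, within its epoch, of the slot containing $\tau$.

Each epoch receives an independent uniform *key* in $[K]$. Coordinate $(j,a)$ is *live* during the $e$-th epoch of level $j$ if $a_{e\bmod B}$ equals the key of that epoch.

*Edges.* Each sink always receives weight $1/m$ from each relay of its group. At time $\tau$, relay $c$ of a group *listens* to the sources whose label equals $\pi_{j,a}(c,o_j(\tau))$ on every live coordinate $(j,a)$. It divides a total in-weight of $1/r$ equally among them. By symmetry, each source has out-weight 1, so every snapshot is a contact matrix.

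Let $\rho_c$ be the fraction of initiators among the sources to which relay $c$ listens, averaged over the first window. Unless it is an initiator, the relay is activated in step 1 with probability $\min(1,b\rho_c)$. One active relay activates all sinks of its group in step 2.

Fix the scale $w_j$. Call $T$ *good* if the first window lies within one dyadic interval of length $\ell_{j+1}$. This has probability at least $1-1/B$. For good $T$, the levels above $j$ have constant slot positions and a constant set $U_0$ of live coordinates during that window.

*The optimum.* For good $T$, the first window contains $B-1$ consecutive full epochs of level $j$. Some coordinate $(j,a)$ is live in all of them. Select the $k$ sources whose label is 1 on this coordinate.

In each group, $\pi_{j,a}(c,o)=1$ for some pair $(c,o)$. Relay $c$ listens only to initiators during slot $o$ of each of these epochs, so $b\rho_c\ge1-1/B$. Hence
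$$\mathbb E\,\mathrm{OPT}\ge(1-1/B)^2\,m\Gamma.\tag{9}$$

*The algorithm.* Fix a good $T$ and the coins of the algorithm. Also fix all keys except those of the epochs of level at most $j$ that lie inside the first window. This determines the initiators, and we may activate them at time 0.

Let $x(y)$ be the fraction of the sources with label $y$ that are initiators. Under a uniform label, $\mathbb Ex\le1/m$. Let $x_U$ be the conditional expectation of $x$ given the coordinates in $U$.

Pick a uniformly random group. The label $y_c(\tau)=\big(\pi_{i,a}(c,o_i(\tau))\big)_{(i,a)}$ is uniform. At time $\tau$, relay $c$ sees the fraction $x_{U_0\cup U}(y_c(\tau))$ of initiators, where $U$ is the set of live coordinates of level at most $j$.

If $\tau$ lies in a full epoch of level $j$ inside the window, each coordinate of level at most $j$ belongs to $U$ with probability $1/K$. Take the orthogonal decomposition $x=\sum_Sx^S$, for which $x_U=\sum_{S\subseteq U}x^S$. Then
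$$\mathbb E\,(x_{U_0\cup U}-x_{U_0})^2=\sum_{S\not\subseteq U_0}\Pr[S\subseteq U_0\cup U]\ \mathbb E\,(x^S)^2\le\frac1K.$$
The other times form at most a $1/B$ fraction of the window. Let $y_c$ be the restriction of $y_c(\tau)$ to $U_0$, which does not depend on $\tau$. We obtain $\mathbb E|\rho_c-x_{U_0}(y_c)|\le2/B$.

Put $\psi=1-\min(1,bx_{U_0})$, so that $\mathbb E\psi\ge1-1/r$. Then
$$\mathbb E\prod_{c=1}^r\big(1-\min(1,b\rho_c)\big)\ge\mathbb E\prod_{c=1}^r\psi(y_c)-\frac{2m}B.\tag{10}$$

On each coordinate, $y_1,\dots,y_r$ are uniformly random distinct values, and different coordinates are independent. For a mean-zero function $\chi$ of one coordinate,
$$\mathbb E[\chi(y_c)\mid y_1,\dots,y_{c-1}]=-\frac{\sum_{i<c}\chi(y_i)}{m-c+1}.$$
So this conditional expectation operator has $L^2$ norm at most $r/(m-r)=1/(b-1)$ on mean-zero functions. It also preserves constants and means. Its tensor power over $U_0$ therefore obeys the same bound on mean-zero functions. Removing the factors one at a time gives
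$$\mathbb E\prod_{c=1}^r\psi(y_c)\ge(1-1/r)^r-\frac r{b-1}.\tag{11}$$

At most $k$ groups contain an initiator, and they have at most $\Gamma$ sinks in total. There are $(1+r)\Gamma$ sources and relays. Adding the start times that are not good, (10) and (11) give
$$\frac{\mathbb E\,\sigma(\mathcal I)}{m\Gamma}\le1-\Big(1-\frac1r\Big)^r+\frac r{b-1}+\frac{2m+1}B+\frac{r+2}m.\tag{12}$$

*Conclusion.* Choose $r$, then $b$, then $B$ large. Since $m\Gamma\ge N/2$, (9) and (12) give
$$\alpha\,\mathbb E\,\mathrm{OPT}-\mathbb E\,\sigma(\mathcal I)\ge2\kappa_0N$$
at every scale $w_j$, for some $\kappa_0>0$ independent of $J$. These expectations include the keys. For some fixed keys, the gap averages at least $2\kappa_0N$ over the $J$ scales. It never exceeds $N$, so it is larger than $\kappa_0N$ at $\kappa_0J$ scales or more. Since $J=\Theta(\log N)$, the theorem follows. □

### 6.4 Summary of Results

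By Theorem 2, exhaustive search on $W_0$ has only $O(\varepsilon^{-2}\log N)$ scales that are $(1,\varepsilon)$-bad. The order of growth in Theorem 5 is therefore optimal. Table 1 collects our bounds.

**Table 1: Worst-case number of exceptional scales, for fixed $h$ and horizon and small $\varepsilon$.**

| Task, with additive error $\varepsilon N$ | Models | Exceptional scales |
|---|---|---|
| Static proxy, fixed initiators | all in Section 3 | $\varepsilon^{-2-o(1)}$ (optimal exponent) |
| Static proxy, all initiator sets | all in Section 3 | $\Theta(\varepsilon^{-2}\log N)$ |
| Ratio $1-1/e$ from the past | tEIC, tELT | $O(\varepsilon^{-2}\log N)$ |
| Ratio $1-1/e$ from the past | concave persistent | $O_\varepsilon(1)$ |
| Fixed ratio above $1-1/e$ from the past | model of Theorem 5 | $\Theta_\varepsilon(\log N)$ |

## 7. DISCUSSION AND CONCLUSIONS

Gayraud et al. [6] showed that network evolution can change a diffusion fundamentally. We showed that, under bounded capacity and a bounded horizon, it can affect a constant fraction of the nodes only at a few speeds. At the other speeds, a frequency-weighted graph of recent contacts predicts the outcome. For concave persistent models the constant $1-1/e$ acquires a new meaning: it is the largest ratio that the past guarantees at all but a bounded number of speeds.

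The results have limits. The constants are large, so the theorems give no numerical guarantee for short traces. The exceptional speeds depend on the network and may include the speed of interest. The error is additive, so cascades that reach $o(N)$ nodes are not addressed.

Two questions remain open. The first is whether the factor $\log N$ in Corollary 2 can be removed for the transient models, since our proof of Theorem 4 needs submodularity on the campaign itself. The second is whether the exponent 2 also holds for snapshot-level SIR.
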